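# The cost of the metric Oja depth: quartic when exact, nearly quadratic when approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric Oja depth of Zamanifarizhandi and Virta ranks $n$ objects by centrality in $O(n^4)$ operations. The worst-case limits for improving this cost are determined. Every deterministic algorithm that finds a deepest sample object exactly, using real arithmetic, square roots and comparisons, is shown to need $\Omega(n^4)$ operations, even for points in $\mathbb R^3$. If randomization and a fixed relative error are allowed, all $n$ depths can be computed from the distance matrix in $O(n^2\log^6 n)$ operations in every metric space. This is optimal up to logarithms, since in general metric spaces $\Omega(n^2)$ distances must be read to find an object with any fixed fraction of the maximal sample depth.

## 1. Introduction

### 1.1. Background

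Depth functions order observations from the center outwards, and the deepest observation serves as an estimate of location. Zamanifarizhandi and Virta [16] adapted the simplicial volume depth of Oja [10] to data in an arbitrary metric space $(\mathcal X,d)$. In several of their experiments it was more accurate than the metric half-space, lens and spatial depths. It is also more expensive: they list $O(n^4)$ operations for a full sample, against $O(n^3)$ for the competitors. They suggest evaluating only a random subset of the terms, but do not analyze this option.

We ask how much of the cost is unavoidable. Table 1 summarizes the answer.

| Task | Input | Upper bound | Lower bound |
|---|---|---|---|
| Exact, deterministic | Distance matrix | $O(n^4)$ [16] | $n^4/6-O(n^3)$ |
| Exact, deterministic | Points in $\mathbb R^3$ | $O(n^4)$ [16] | $n^4/96-O(n^3)$ |
| Fixed relative error, randomized | Distance matrix | $O(n^2\log^6n)$ | $n^2/64-O(n)$ |

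*Table 1: Worst-case cost of finding a deepest sample object, with unit-cost real arithmetic, square roots and comparisons. Bounds without a citation are proved here.*

### 1.2. Our Contributions

(i) We bound the change in a single term of the depth when one object is replaced by another. The inequality holds in every metric space.

(ii) We use it to approximate all sample depths, with high probability and fixed relative error, in nearly quadratic time. An example shows that the exponent 2 is optimal.

(iii) We prove that the exponent 4 is optimal for exact deterministic computation in the algebraic model of Section 4, even if only the index of a deepest object is required.

None of the lower bounds relies on a complexity conjecture.

### 1.3. Contents

Section 2 recalls the depth and related work. Sections 3 and 4 treat approximate and exact computation, and Section 5 lists open questions. The proofs are in Appendices A and B.

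## 2. Review of the depth and of existing complexity bounds

Let $X_1,\dots,X_n\in\mathcal X$, $n\ge4$, and $d_{ij}=d(X_i,X_j)$. For an object $x$, put $w_i=d(x,X_i)$. Given distinct $i,j,k$, let $B$ be the $3\times 3$ matrix with elements $(w_a^2+w_b^2-d_{ab}^2)/2$, $a,b\in\{i,j,k\}$. The sample metric Oja depth $D$ is defined by
$$
h(x;i,j,k)=\{\det B+4w_i^2w_j^2w_k^2\}^{1/2},\qquad F(x)=\sum_{i<j<k}h(x;i,j,k),\qquad D(x)=\frac1{1+F(x)/\binom n3}.
$$
A deepest sample object is thus a minimizer of $F$ among $X_1,\dots,X_n$.

We know of no earlier lower bound for this depth, and of no earlier improvement on $O(n^4)$ with a relative error guarantee in all metric spaces. For the half-space, simplicial and Oja depths of a point in the plane, $\Omega(n\log n)$ bounds are proved in [1, 2]; see also the survey [12]. Subsampled U-statistics go back to Blom [4].

The closest relative of our problem is finding the medoid, the sample object with the least sum of distances. In general metric spaces the exact medoid needs quadratic time [9]. Indyk [6] approximates it in nearly linear time by estimating differences between candidates and running a tournament, and we borrow this design.

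Shamos and Yuval [13] showed that evaluating the mean distance of planar points needs quadratically many square roots. Such evaluation bounds do not directly apply to selection, where no depth has to be evaluated. We use the degree method of Strassen [15]. Its use for decision problems, and the analysis of sign tests near a point where many inequalities are tight, follow ideas of Rabin [11], Ben-Or [3], Lickteig [8] and Grigoriev [5].

## 3. Approximate computation

### 3.1. Stability of the kernel

Define the cosines $c_{ij}=(w_i^2+w_j^2-d_{ij}^2)/(2w_iw_j)\in[-1,1]$, with $c_{ij}=0$ if $w_iw_j=0$. Then
$$
h(x;i,j,k)=w_iw_jw_k\,G(c_{ij},c_{ik},c_{jk})^{1/2},\qquad G(a,b,c)=5+2abc-a^2-b^2-c^2. \tag{1}
$$

Uniform subsampling does not lower the worst-case order of the cost of estimating $F$. With three gross outliers on the real line, one triple carries almost all of $F(x)$, and it takes order $n^3$ draws to see it. In Hilbert spaces $4\le G\le5$, so it suffices to draw triples with weights $w_iw_jw_k$. In general, however, $G$ can vanish, as it does at the center of a star. These weights then do not reveal which terms matter.

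The next result shows that *differences* of terms still have a simple bound. For $x,y\in\mathcal X$, put
$$
w_l=d(x,X_l),\qquad v_l=d(y,X_l),\qquad m_l=\max(w_l,v_l),
$$
and label the sample so that $m_1\ge\dots\ge m_n$. Divide the indices into two classes according to whether $w_l\ge v_l$ or $w_l<v_l$. Let $r_i$ be the number of indices $p\le i$ in the class of $i$.

**Theorem 1.** *There is an absolute constant $C$ such that, in every metric space and for all $i<j<k$,*
$$
|h(x;i,j,k)-h(y;i,j,k)|\le C\,\frac{F(x)+F(y)}{r_i\,j}.
$$

The factors $1/(r_ij)$ sum to $O(n\log^2n)$ over all triples, and they are found by sorting $n$ numbers. Two objects can therefore be compared approximately in nearly linear time.

### 3.2. Upper and lower bounds

In the next theorem, reading a distance and drawing a uniform random number also have unit cost.

**Theorem 2.** *Given $\varepsilon\in(0,1)$ and the distance matrix of a sample from any metric space, a randomized algorithm computes, in*
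$$
O(\varepsilon^{-2}n^2\log^4n+n^2\log^6n)
$$
*operations, numbers $\hat D_1,\dots,\hat D_n$ such that, with probability at least $1-1/n$,*
$$
|\hat D_a-D(X_a)|\le\varepsilon D(X_a)\qquad\text{for all }a.
$$

The algorithm finds a reference object by a tournament, estimates its value of $F$, and then estimates all differences from it. The object with the largest $\hat D_a$ has at least $(1-\varepsilon)/(1+\varepsilon)$ times the maximal sample depth. Even a much weaker guarantee requires quadratic time.

**Theorem 3.** *Let $n\ge14$ and $\alpha\in(0,1]$. Suppose that, for every $n$-point metric space, a randomized algorithm returns with probability at least $2/3$ an index $a$ such that $D(X_a)\ge\alpha\max_bD(X_b)$. Then it reads more than $\lfloor n/2\rfloor^2/16$ distances in the worst case.*

Hence the nearly linear running time available for the medoid cannot be reached for the metric Oja depth.

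## 4. Exact computation

We use algebraic computation trees [3]. Such a tree is finite, and each inner node either computes a value or branches on the sign of an earlier value. A value is an input, a real constant, a fixed real linear combination of earlier values, or a product, quotient or square root of earlier values. Each leaf outputs an index. A correct tree never divides by zero or takes the root of a negative number.

We count only products, quotients and square roots, and call them *nonlinear operations*. The tree may depend arbitrarily on $n$.

**Theorem 4.** *Let $n\ge6$, and let $U$ be any neighborhood of a distance matrix whose off-diagonal elements are equal and positive. A tree that finds a deepest sample object for all inputs in $U$ performs at least*
$$
(n-5)\binom{n-1}3
$$
*nonlinear operations on some input in $U$.*

Direct evaluation involves $n\binom{n-1}3$ nonzero terms, so asymptotically at least one nonlinear operation per term is necessary. The theorem covers the unit sphere in $\mathbb R^p$, $p\ge n$, with the arc length metric. Indeed, if all $d_{ij}$, $i\neq j$, are close to $\pi/2$, then $(\cos d_{ij})$ is a Gram matrix of unit vectors.

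The cubic cost listed in [16] for the metric spatial depth, by contrast, is not optimal. Its expensive part consists of the sums $\sum_{i,j}d_{ij}^2/(d_{ai}d_{aj})$ over nonzero denominators. These follow from one matrix product, which takes $O(n^{2.81})$ operations [14].

The quartic bound does not require a high dimension.

**Theorem 5.** *Let $n\ge13$. A tree that finds a deepest sample object from the coordinates of any $n$ points in $\mathbb R^3$ performs at least $(n-4)^4/96-\binom{n-1}3$ nonlinear operations on some input.*

Three is the smallest such dimension. In the plane $\det B=0$, so $F(x)$ is twice the third elementary symmetric polynomial of $w_1,\dots,w_n$, and all depths are obtained in $O(n^2)$ operations.

## 5. Conclusions

The optimal exponent is 4 for exact deterministic selection and 2 for randomized selection with a fixed relative error. Several questions remain. (a) The hard inputs in Theorems 4 and 5 are extremely close to ties, so these theorems do not address finite precision. The optimal dependence on $\varepsilon$ is open. (b) We have not treated exact selection by randomized algorithms that may err. (c) The constant in Theorem 1 has not been optimized, and the algorithm has not been tested on data.

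## Appendix A. Proofs for Section 3

Fix $x$ and put $u_{ijk}=1+c_{ij}c_{ik}c_{jk}$ and $e_{ij}=w_i+w_j-d_{ij}\ge0$. Write $G_{ijk}$ for the value of $G$ in (1). Then
$$
2(1-|c_{ij}|)\le 2u_{ijk}\le G_{ijk}\le5,\qquad e_{ij}\le\min(w_i,w_j)(1+c_{ij}). \tag{A.1}
$$
The last inequality follows from $2w_iw_j(1+c_{ij})=e_{ij}(w_i+w_j+d_{ij})$ and $w_i+w_j+d_{ij}\ge2\max(w_i,w_j)$.

If $s\in\{\pm1\}$ and $|c_{ij}-s|\le u$, then also
$$
\bigl|\,d_{ij}-|w_i-sw_j|\,\bigr|\le\min(w_i,w_j)\sqrt{2u}. \tag{A.2}
$$
To see this, write $d_{ij}=\|w_i\xi-w_j\zeta\|$ for planar unit vectors with inner product $c_{ij}$, and use $\|\zeta-s\xi\|\le\sqrt{2u}$.

**Lemma A.1.** *The following hold for distinct indices.*

*(a)* $\;|w_qh(x;i,j,k)-w_ih(x;q,j,k)|\le2w_kh(x;i,q,j)+2w_jh(x;i,q,k)$.

*(b) If $w_p\ge\max(w_q,w_l)$ and $c_{ql}\ge0$, then $h(x;p,q,l)\ge\frac23w_p\min(w_q,w_l)^2$.*

*Proof.* (a) Let $s=-1$ if $c_{iq}\ge0$, and $s=1$ otherwise. We claim that $|c_{ij}-sc_{qj}|\le2u_{iqj}$. This is trivial if $u_{iqj}\ge1$. Otherwise $c_{ij}$ and $sc_{qj}$ have the same sign, and their absolute values lie in $[1-u_{iqj},1]$. The same holds with $k$ in place of $j$.

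Now $G(sa,sb,c)=G(a,b,c)$, and the partial derivatives of $G$ are bounded by 4 on $[-1,1]^3$. Thus $|G_{ijk}-G_{qjk}|\le4(G_{iqj}+G_{iqk})$, and so
$$
|G_{ijk}^{1/2}-G_{qjk}^{1/2}|\le2G_{iqj}^{1/2}+2G_{iqk}^{1/2}.
$$
Multiply by $w_iw_jw_kw_q$.

(b) Assume $w_q\ge w_l>0$ and put $\theta=w_q\sqrt{2u_{pql}}$. As $h(x;p,q,l)\ge w_pw_l\theta$, it suffices to show $\theta\ge2w_l/3$. This is clear if $u_{pql}\ge1$.

Otherwise $c_{ql}>0$, the cosines $c_{pq}$ and $c_{pl}$ have opposite signs, and all three are within $u_{pql}$ of their signs. If $c_{pq}<0$, then (A.2) gives
$$
w_p+w_q-\theta\le d_{pq}\le d_{pl}+d_{ql}\le w_p+w_q-2w_l+2\theta.
$$
If $c_{pl}<0$, it gives
$$
w_p+w_l-\theta\le d_{pl}\le d_{pq}+d_{ql}\le w_p-w_l+2\theta.
$$
In both cases $2w_l\le3\theta$. ∎

### Proof of Theorem 1

The constants in $\lesssim$ and $O(\cdot)$ are absolute. Superscripts $x$ and $y$ indicate the object at which $c$ and $e$ are computed.

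Put $H=F(x)+F(y)$ and $t=d(x,y)$. The claim is trivial if $t=0$ or $j<20$, so assume otherwise. Then every $m_l\ge t/2>0$. Interchanging $x$ and $y$ if necessary, assume that $w_p=m_p$ throughout the class of $i$.

*Step 1: choosing anchors.* If $r_i=1$, let $p=i$. Otherwise draw $p$ uniformly from the $r_i-1$ indices preceding $i$ in its class. Then draw six distinct indices uniformly from $\{1,\dots,j-1\}\setminus\{i,p\}$. Let $A$ consist of $p$ and these six indices, and call its elements anchors.

Call a triple *controlled* if it contains at least two anchors. When $r_i=1$, also call the triples $\{q,j,k\}$, $q\in A\setminus\{i\}$, controlled. Since $r_i\le j$, any fixed triple is controlled with probability $O(1/(r_ij))$. By averaging, we can fix $A$ so that every controlled triple has kernel value at most
$$
\Phi=C_1H/(r_ij)
$$
at both $x$ and $y$, where $C_1$ is absolute.

We must show that the difference in the theorem is $O(\Phi)$. Define $\sigma$ by $\Phi=\sigma m_im_jm_k$. Both kernel values are at most $\sqrt5\,m_im_jm_k$, so we may assume that $\sigma$ is below a sufficiently small absolute constant.

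*Step 2: three anchors are far from both objects.* Let $p_x$ and $p_y$ be anchors farthest from $x$ and $y$, respectively. Then $w_{p_x}\ge w_p\ge m_i$. Say that an anchor is *near* an object if their distance is at most $t/4$.

Two anchors $q,q'$ near $y$ satisfy $d_{qq'}\le t/2$ and $w_q,w_{q'}\ge3t/4$. Hence $c^x_{qq'}\ge0$, $w_q=m_q\ge m_j$ and $w_{q'}=m_{q'}\ge m_j$. If both differed from $p_x$, Lemma A.1(b) would give $\Phi\ge\frac23m_im_j^2$, which is impossible for small $\sigma$. So at most one anchor other than $p_x$ is near $y$.

In particular $v_{p_y}>t/4$, whence $m_i\le w_p\le v_p+t\le5v_{p_y}$. The same argument now shows that at most one anchor other than $p_y$ is near $x$. Thus there is a set $Q\subset A\setminus\{p_x,p_y\}$ of three anchors near neither object, and
$$
w_{p_x},v_{p_y}\ge m_i/5,\qquad w_q,v_q\ge m_q/5\ge m_j/5\quad(q\in Q). \tag{A.3}
$$

*Step 3: these anchors are almost equidistant from $x$ and $y$.* Let $q\in Q$ and $l\notin\{q,p_x\}$, with $w_l\ge m_k/5$. The triple $\{p_x,q,l\}$ is controlled, so (A.1) and (A.3) give $1-|c^x_{ql}|\lesssim\sigma^2m_k^2/w_l^2$. Consequently,
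$$
1-|c^x_{ql}|\lesssim\sigma^2,\qquad\text{and}\qquad e^x_{ql}\lesssim\sigma^2m_k\ \text{ if }c^x_{ql}<0. \tag{A.4}
$$
The same holds at $y$, with $v$ and $p_y$ in place of $w$ and $p_x$.

For distinct $q,q'\in Q$, Lemma A.1(b) and (A.3) force $c^x_{qq'}<0$ and $c^y_{qq'}<0$. Hence
$$
|(w_q-v_q)+(w_{q'}-v_{q'})|=|e^x_{qq'}-e^y_{qq'}|\lesssim\sigma^2m_k.
$$
Combining the three pairs in $Q$, we obtain
$$
|w_l-v_l|\lesssim\sigma^2m_k \tag{A.5}
$$
for every $l\in Q$.

*Step 4: (A.5) also holds for $l=j,k$, and for $l=i$ if $r_i\ge2$.* None of these indices is an anchor. For $l=i$ we have $w_l=m_l$. For $l=j,k$ we may assume this, because the conclusions of Steps 2 and 3 are symmetric in $x$ and $y$. It suffices to find $q\in Q$ with $c^x_{ql}<0$, since then
$$
0\le w_l-v_l\le w_l-d_{ql}+v_q=e^x_{ql}+v_q-w_q\lesssim\sigma^2m_k.
$$

For $l=i$, every $q\in Q$ works, by Lemma A.1(b) and $w_{p_x}\ge w_i$.

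For $l=j,k$, suppose that $c^x_{ql},c^x_{q'l}\ge0$ for distinct $q,q'\in Q$. We have $w_l\le m_q\le w_q+O(\sigma^2m_k)$. So (A.2) and (A.4) give $d_{ql}\le w_q-w_l+O(\sigma w_l)$, and likewise for $q'$. The triangle inequality yields $e^x_{qq'}\ge\{2-O(\sigma)\}w_l\ge m_k$, contradicting Step 3.

*Step 5: comparing the kernels.* Let $l,l'\le k$ be distinct indices satisfying (A.5). The numerators of $c^x_{ll'}$ and $c^y_{ll'}$ differ by $O(\sigma^2m_lm_{l'})$, and $v_l/w_l$ and $v_{l'}/w_{l'}$ are $1+O(\sigma^2)$. Therefore $|c^x_{ll'}-c^y_{ll'}|\lesssim\sigma^2$. For a triple of such indices, the values of $G^{1/2}$ at $x$ and $y$ then differ by $O(\sigma)$.

If $r_i\ge2$, this applies to $\{i,j,k\}$, and (1) gives the required bound $O(\sigma m_im_jm_k)=O(\Phi)$.

If $r_i=1$, apply it to $\{q,j,k\}$ with $q\in Q\setminus\{i\}$ to get
$$
\left|\frac{h(x;q,j,k)}{w_q}-\frac{h(y;q,j,k)}{v_q}\right|\lesssim\sigma m_jm_k.
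$$
Both $i$ and $q$ are anchors. Thus Lemma A.1(a) and (A.3) give $h(x;i,j,k)=w_ih(x;q,j,k)/w_q+O(\Phi)$, and similarly at $y$. It follows that
$$
|h(x;i,j,k)-h(y;i,j,k)|\lesssim\Phi+\frac{|w_i-v_i|}{v_q}\,h(y;q,j,k)\lesssim\Phi,
$$
because $|w_i-v_i|\le t\le4v_q$ and $\{q,j,k\}$ is controlled. ∎

### Proof of Theorem 2

Put $\Lambda=1+\log n$ and let $\eta\in(0,1)$. We use two subroutines.

*Estimating a difference.* Given $x$ and $y$, label the sample as in Theorem 1. Draw $i,j,k$ independently from $\{1,\dots,n\}$, with probabilities proportional to $1/r_i$, $1/j$ and $1$. The outcome $(i,j,k)$ has probability $\pi_{ijk}\ge1/(2n\Lambda^2r_ij)$. The variable
$$
Y=\mathbb I(i<j<k)\,\{h(x;i,j,k)-h(y;i,j,k)\}/\pi_{ijk}
$$
has mean $F(x)-F(y)$. With $H=F(x)+F(y)$, Theorem 1 gives $|Y|\le2Cn\Lambda^2H$. Also $\mathbb E|Y|\le H$, so $\mathbb EY^2\le2Cn\Lambda^2H^2$.

By Bernstein's inequality, the mean of $O(\eta^{-2}n\log^3n)$ draws has error at most $\eta H$, except with probability at most $1/(2n^2)$. Each draw costs $O(\log n)$ by binary search, so the subroutine costs $O(\eta^{-2}n\log^4n)$.

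*Estimating one value.* Given $x$, label the sample so that $w_1\ge\dots\ge w_n$. For $q<i<j<k$, Lemma A.1(a) gives
$$
h(x;i,j,k)\le h(x;q,j,k)+2h(x;i,q,j)+2h(x;i,q,k).
$$
As $q$ ranges over $1,\dots,i-1$, the triples on the right are distinct and differ from $\{i,j,k\}$. Summing yields $h(x;i,j,k)\le2F(x)/i$.

Now draw $i$ with probability proportional to $1/i$, and $j,k$ uniformly. As above, $O(\eta^{-2}n^2\log^2n)$ draws estimate $F(x)$ within $\eta F(x)$, with the same failure probability.

*The algorithm.* We make at most $2n$ calls to the subroutines, so all succeed with probability at least $1-1/n$.

First run a knockout tournament with $L=\lceil\log_2n\rceil$ rounds. Decide each match by the sign of an estimated difference with $\eta=1/(2L)$. The winner's value of $F$ is at most $(1+\eta)/(1-\eta)\le1+2/L$ times the loser's. The champion $X_b$ therefore satisfies $F(X_b)\le8\min_aF(X_a)$. This stage costs $O(n^2\log^6n)$.

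Next take $\eta=\varepsilon/34$, and estimate $F(X_b)$ and all differences $F(X_a)-F(X_b)$. This costs $O(\varepsilon^{-2}n^2\log^4n)$. Adding the estimates gives $F(X_a)$ with error at most
$$
\eta\{F(X_a)+2F(X_b)\}\le\varepsilon F(X_a)/2.
$$
Substitution into the definition of $D$ gives relative error at most $\varepsilon$. ∎

### Proof of Theorem 3

Take $r=\lfloor n/2\rfloor$ *hubs*, $n-r$ *leaves*, and a small $\theta>0$. Distinct hubs are at distance $\theta$, and distinct leaves at distance 2. Each hub may mark one leaf. The distance from a hub to its marked leaf is $1+\theta$, and to every other leaf it is 1. These distances form a metric.

Suppose that exactly one hub $a^*$ has no mark. We bound $F$ at each type of object.

- At $a^*$, three leaves have all cosines equal to $-1$ and contribute zero. Every other triple contributes at most $\sqrt5\,\theta$, so $F\le\sqrt5\binom n3\theta$.
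- At any other hub, its marked leaf and another leaf have a negative cosine and $e=\theta$. So $F\ge\sqrt{2\theta}$ by (A.1).
- At a leaf, three hubs have positive cosines, so $F\ge\sqrt2$.

Multiply all distances by $\theta^{-1/3}$, which multiplies $F$ by $1/\theta$. Then $a^*$ has depth at least $1/(1+\sqrt5)$, while all other depths tend to zero with $\theta$. For small $\theta$, the only valid answer is $a^*$.

Now let every hub mark an independent uniform leaf, and erase the mark of an independent uniform hub $a^*$. By conditioning on its random choices, it suffices to consider a deterministic algorithm with at most $r^2/16$ queries. Run it on the space before the erasure.

At most $r/4$ hubs have more than $r/4$ of their distances to leaves queried. For each hub, the probability that its mark is among its first $\lfloor r/4\rfloor$ queried leaves is at most $1/4$. The expected number of marks found is therefore at most $r/2$.

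This run is independent of $a^*$, and the erasure changes it only if the mark of $a^*$ is found. The success probability is thus at most $1/2+1/r<2/3$. ∎

## Appendix B. Proofs for Section 4

We use three standard facts.

**(F1)** Order $\mathbb Q^m$ lexicographically. The Hahn series $\sum_\gamma c_\gamma\tau^\gamma$ with real coefficients and well-ordered support in $\mathbb Q^m$ form a real closed field $R$ containing $\mathbb R[[\tau_1,\dots,\tau_m]]$. The *valuation* of a nonzero series is its least exponent, and its sign is that of the corresponding coefficient. By the Tarski–Seidenberg principle, first-order statements about ordered fields with real parameters hold in $R$ if they hold in $\mathbb R$.

**(F2)** (Bézout) A square polynomial system over an algebraically closed field has at most as many nonsingular solutions as the product of its degrees.

**(F3)** (Kummer theory [7]) Let $E$ have characteristic zero. If no nonempty subproduct of $a_1,\dots,a_M\in E$ is a square in $E$, then $[E(\sqrt{a_1},\dots,\sqrt{a_M}):E]=2^M$.

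**Lemma B.1.** *Let each of $f_0,\dots,f_{n-1}$ be a sum of square roots of polynomials with rational coefficients, called radicands, in $(z,y)\in\mathbb R^m\times\mathbb R^N$. Assume that at some point $P$:*

*(i) all radicands are positive;*

*(ii) $f_0=\dots=f_m$, and $f_a>f_0$ for $a>m$;*

*(iii) the Jacobian of $(f_a-f_0)_{a=1}^m$ with respect to $z$ is nonsingular.*

*Assume that $M$ of the radicands of $f_0,\dots,f_m$ depend only on $y$, and that no nonempty subproduct of these is the square of a real polynomial. Let $f_0$ have $M_0$ terms. If a tree outputs a minimizing index with at most $T$ nonlinear operations throughout a neighborhood of $P$, then $T\ge M-M_0$.*

*Proof.* Let $E_0$ be the countable field generated by the constants of the tree. By the implicit function theorem, the neighborhood has an interior point $(z^*,y^*)$ satisfying (i)–(iii) such that the coordinates of $y^*$ are algebraically independent over $E_0$. Fix $y=y^*$ and put $E=E_0(y^*)$. We bound the degree of $z^*$ over $E$ from both sides.

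*Step 1: an infinitesimal input.* The map $z\mapsto(f_a-f_0)_{a=1}^m$ has an analytic local inverse $\psi$ with $\psi(0)=z^*$. For $s\in\{\pm1\}^m$, its Taylor series defines
$$
z^s=\psi(s_1\tau_1,\dots,s_m\tau_m)\in R^m.
$$
This point is infinitesimally close to $z^*$, and $f_a(z^s)-f_0(z^s)=s_a\tau_a$ for $1\le a\le m$. By (F1), the tree is correct at $z^s$ and uses at most $T$ nonlinear operations. So it outputs 0 at the point $z^+$ with all signs positive, and at no other $z^s$.

We claim that the valuations of the nonzero values computed at $z^+$ span $\mathbb Q^m$. If not, a linear form $\ell$ with coprime integer coefficients vanishes on all of them. Let $R_\ell$ be the subfield of series supported in $\ell^{-1}(\mathbb Z)$. It contains the inputs and, by induction, every computed value. Indeed, the root of a computed value $c\tau^\gamma(1+\xi)$, with $\xi$ infinitesimal, is $\sqrt c\,\tau^{\gamma/2}$ times a binomial series in $\xi$, and $\ell(\gamma/2)=0$.

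The automorphism $\tau^\gamma\mapsto(-1)^{\ell(\gamma)}\tau^\gamma$ of $R_\ell$ fixes the reals and the leading term of each computed value. It sends $z^+$ to some $z^s\ne z^+$. Since it preserves the signs of all computed values, it maps the run at $z^+$ to the run at $z^s$. Both runs then reach the same leaf, a contradiction.

Choose computed values $g_1,\dots,g_m$ with linearly independent valuations. Distinct monomials in $g$ have distinct valuations, so the $g_a$ are algebraically independent over $E$.

*Step 2: the upper bound.* Let $b=(b_1,\dots,b_{T'})$, $T'\le T$, be the results of the nonlinear operations at $z^+$, and put $K=E(z^+,b)$. As $K$ is finite over $E(z^+)$, both $z^+$ and $g$ are transcendence bases of $K$ over $E$.

Every computed value is an affine function of $(z^+,b)$ over $E$. Hence $(z^+,b)$ solves a square system over $E(g)$, consisting of one equation of degree at most two for each nonlinear operation and $m$ linear equations prescribing the values $g_a$. For a square root of zero we use the equation $b_j=0$.

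This solution is nonsingular. The Jacobian of the first $T'$ equations with respect to $b$ is triangular and invertible, so a null vector $(\dot z,\dot b)$ over $K$ of the full Jacobian is determined by $\dot z$. It therefore equals $(\partial z^+,\partial b)$, where $\partial$ is the $E$-derivation of $K$ with $\partial z^+=\dot z$. The linear equations give $\partial g=0$, so $\partial=0$.

The conjugates of the solution over $E(g)$ are $[K:E(g)]$ distinct nonsingular solutions. By (F2), $[K:E(g)]\le2^T$.

Now take monomials in $z$ whose values at $z^*$ are linearly independent over $E$. Their values at $z^+$ are linearly independent over $E(g)$. Otherwise, clearing denominators would give a relation $\sum_\beta g^\beta P_\beta(z^+)=0$, where each $P_\beta$ is a nonzero $E$-linear combination of the monomials. But $P_\beta(z^+)$ has the nonzero constant term $P_\beta(z^*)$, so the summands have distinct valuations and cannot cancel. Thus $E[z^*]$ has dimension at most $2^T$ over $E$, and
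$$
[E(z^*):E]\le2^T.
$$

*Step 3: the lower bound.* Adjoin the $M_0$ terms of $f_0(z^*)$ to $E(z^*)$. This gives a field $L\subset\mathbb R$ with $[L:E]\le2^{T+M_0}$.

For $a\le m$, we have $f_a(z^*)=f_0(z^*)\in L$. The terms of $f_a(z^*)$ generate a Galois extension of $L$, whose automorphisms change the signs of some terms and fix their sum. As the terms are positive, no sign can change. Hence all the terms lie in $L$.

In particular, $L$ contains the roots of the $M$ radicands that depend only on $y$. By unique factorization, a subproduct that is a square in $E_0(y^*)$ is the square of a polynomial. So (F3) gives $[L:E]\ge2^M$. ∎

From now on the sample is indexed by $0,\dots,n-1$. We take $f_a=F(X_a)$, whose radicands are the $\binom{n-1}3$ polynomials $h(X_a;i,j,k)^2$ with $a\notin\{i,j,k\}$.

**Lemma B.2.** *No nonempty product of distinct radicands is the square of a real polynomial, either in the coordinates of points in $\mathbb R^3$ or in the distances $d_{ij}$.*

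*Proof.* In $\mathbb R^3$, put $\xi=X_i-X_a$, $\eta=X_j-X_a$ and $\zeta=X_k-X_a$. The radicand is
$$
q(\xi,\eta,\zeta)=\det(\xi,\eta,\zeta)^2+4\|\xi\|^2\|\eta\|^2\|\zeta\|^2.
$$
Every real factor of $q$ is homogeneous in each vector. No factor is linear in any of them, since $q>0$ when all three are nonzero. By symmetry, a nontrivial factorization could thus be written as $q'(\xi)q''(\eta,\zeta)$. This is impossible, since for the standard basis vectors
$$
q(e_1,e_1,e_3)\,q(e_2,e_2,e_3)=16\ne25=q(e_1,e_2,e_3)\,q(e_2,e_1,e_3).
$$
So the radicands are irreducible. Their real zero sets, given by $X_a\in\{X_i,X_j,X_k\}$, are different. Unique factorization proves the first claim.

Suppose that a product equals $P^2$ in the variables $d_{ij}$. The product is even in each variable, so $P$ is even or odd in each. Hence $P^2$ is a monomial in the $d_{ij}^2$ times the square of a polynomial in the $d_{ij}^2$. Substitute $d_{ij}^2=\|X_i-X_j\|^2$. No radicand divides these quadratics, so unique factorization again gives a contradiction. ∎

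### Proof of Theorem 4

By scaling, let $P$ be the matrix with all distances equal to 1. There all $f_a$ are equal, and each radicand has the value $9/2$. The derivative of $h(X_a;i,j,k)^2$ at $P$ is $17/2$ with respect to $d_{ai}$ and $1/2$ with respect to $d_{ij}$. Thus $\partial f_a/\partial d_{bc}$ equals
$$
\kappa=\frac{17}{6\sqrt2}\binom{n-2}2\ \text{ if }a\in\{b,c\},\qquad\kappa'=\frac{n-3}{6\sqrt2}\ \text{ otherwise}.
$$

Take $m=n-1$ and $z=(d_{01},\dots,d_{0,n-1})$. The Jacobian in (iii) is $(\kappa'-\kappa)(\mathbf 1\mathbf 1^\top-I_{n-1})$, which is nonsingular.

There are $M=(n-1)\binom{n-2}3=(n-4)\binom{n-1}3$ radicands that do not involve $X_0$, and they depend only on $y$. Also $M_0=\binom{n-1}3$. Lemmas B.1 and B.2 give the result. ∎

### Proof of Theorem 5

Write $n=2r+s$ with $s\in\{3,4\}$ and $r\ge5$. We construct $P$ in a coordinate plane, identified with $\mathbb C$.

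Let $\omega=e^{2\pi\mathrm i/r}$. Take $r$ *inner* points $\omega^a$ and $r$ *outer* points $\rho_b\omega^b$, with all $\rho_b$ initially equal to a large $\rho$. For each of these $2r$ points, let $S_a$ be the sum of its distances to the others. The inner points share the value $r\rho+O(1)$. The outer points have values at least $(r+|1-\omega|)\rho-O(1)$, which is larger.

The matrix $J=(\partial S_a/\partial\rho_b)$, with $a$ inner, is symmetric and circulant. Write $\sqrt{1-t}=\sum_j\beta_jt^j$, where all $\beta_j\ne0$. Then
$$
|\rho-e^{\mathrm i\varphi}|=\sum_{j,l\ge0}\beta_j\beta_l\,\rho^{1-j-l}e^{\mathrm i(j-l)\varphi},
$$
so the eigenvalues of $J$ are
$$
\lambda_\mu=r\sum_{j-l\equiv\mu\ (\mathrm{mod}\ r)}(1-j-l)\beta_j\beta_l\,\rho^{-j-l},\qquad0\le\mu\le r/2.
$$
For $\mu\ne1$, the coefficient of $\rho^{-\mu}$ is $r(1-\mu)\beta_\mu$, doubled if $\mu=r/2$. For $\mu=1$, the coefficient of $\rho^{-3}$ is $-2r\beta_1\beta_2$, because $r\ge5$. All these coefficients are nonzero, so we can fix a large $\rho$ for which $J$ is invertible.

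The differences $S_a-S_0$, $1\le a\le r-1$, of the inner points therefore have a nonsingular Jacobian with respect to some $r-1$ planar Cartesian coordinates of the outer points. Let $z$ consist of these coordinates, and $y$ of all other coordinates of the sample.

Add $s$ *remote* points forming a regular polygon of radius $1/\delta$ about the origin. In the plane, $F/2$ is the third elementary symmetric polynomial of the distances. The distance from a bounded point $\xi$ to the remote point in the unit direction $\zeta$ is $\delta^{-1}\{1-\delta\langle\zeta,\xi\rangle+O(\delta^2)\}$, and the $s$ directions sum to zero. Hence, for inner and outer points,
$$
\frac{\delta^2}2f_a-\frac1\delta\binom s3=\binom s2S_a+O(\delta),
$$
and the left side extends analytically in $(z,\delta)$ to $\delta=0$.

For small $\delta>0$, the implicit function theorem gives a value of $z$ at which the inner points tie, with a nonsingular Jacobian, and are deeper than the outer points. They are also deeper than the remote points, for which $f_a\ge\{2-o(1)\}\binom{n-1}3\delta^{-3}$. The points are distinct, so all radicands are positive. Conditions (i)–(iii) thus hold with $m=r-1$.

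The radicands of inner points that involve no outer point depend only on $y$. Their number is
$$
M=r\binom{r+s-1}3\ge\frac{r^4}6\ge\frac{(n-4)^4}{96}.
$$
Lemmas B.1 and B.2, with $M_0=\binom{n-1}3$, complete the proof. ∎
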